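# THE NPMLE OF A CONTINUOUS DISTRIBUTION FUNCTION IS MINIMAX UP TO A UNIVERSAL CONSTANT UNDER PERFECT RANKED SET SAMPLING

Claude

*Autonomous unpublished manuscript*

> We consider a ranked set sample from a continuous distribution, with perfect ranking and one measurement per set. The ranks and set sizes are arbitrary and may be chosen from the relative order of earlier measurements. For every such design and every sample size, the risk of the nonparametric maximum likelihood estimator (NPMLE) is at most 25 times the exact minimax risk under Cramér–von Mises loss, and at most 8 times the exact minimax risk under Kolmogorov–Smirnov loss. The NPMLE is strongly consistent whenever a consistent estimator exists. Under Cramér–von Mises loss, its risk exceeds the minimax risk by at most a constant times the mean square of the largest spacing. The proofs rest on a unimodality property of the exact conditional distribution of the error.

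*AMS subject classifications.* 62G05, 62C20, 62G30.

*Key words and phrases.* Consistency, generalized unimodality, log-concavity, minimax risk, nonparametric maximum likelihood estimation, ranked set sample.

## 1. Introduction.

A ranked set sample (RSS) of size $n$ consists of observations $X_1,\dots,X_n$, where $X_\nu$ is the $r_\nu$th smallest of a fresh set of $k_\nu$ independent random variables with a continuous distribution function $F_0$. The rule that produces the pairs $(r_\nu,k_\nu)$ is the *design*. We allow $(r_\nu,k_\nu)$ to be fixed in advance or to be chosen, possibly at random, from the earlier pairs and the relative order of $X_1,\dots,X_{\nu-1}$. It may not depend on the measured values in any other way. Ranking is assumed to be free of error. A fixed design is *balanced* if all sets have the same size $k$ and each rank is used $m=n/k$ times.

The balanced design goes back to McIntyre (1952), who used cheap rankings to save expensive measurements. Other designs arise just as naturally. Nomination sampling measures only maxima [Boyles and Samaniego (1986)], judgement post-stratification produces random ranks [MacEachern, Stasny and Wolfe (2004)], and failure times of systems of different sizes are order statistics with unequal $r_\nu$ and $k_\nu$.

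Kvam and Samaniego (1994) introduced the nonparametric maximum likelihood estimator (NPMLE) $\widehat F_n$ for such data and conjectured that it is consistent. In their simulations it had smaller mean squared error and Kolmogorov–Smirnov error than the empirical distribution function. Huang (1997) proved consistency, weak convergence and asymptotic efficiency for balanced designs with $k$ fixed and $m\to\infty$. Dümbgen and Zamanzade (2020) obtained limit theorems for unbalanced designs with fixed $k$ and positive limiting proportions of the two extreme ranks. Their likelihood estimator maximizes the likelihood of the indicators $1_{\{X_\nu\le x\}}$ separately at each $x$, and is in general different from the NPMLE studied by Huang and here.

These asymptotic results leave open how good the NPMLE is for the design and sample size actually used. Exact minimax theory is available for simple random samples [Aggarwal (1955), Yu and Chow (1991), Yu (1992), Yu and Phadia (1992)] and for samples in which all observations have the same rank and set size [Jafari Jozani, Leblanc and Marchand (2014)]. Once ranks are mixed, the NPMLE is in general defined only by $n$ nonlinear equations, and we know of no finite-sample bound for its risk.

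In this paper, we show that no estimator improves on the maximum risk of the NPMLE by more than a universal factor, whatever the design and the sample size. This holds for convex losses of both integral and supremum type. For continuous $F_0$, we settle the conjecture of Kvam and Samaniego for all the designs above: the NPMLE is strongly consistent unless no estimator is consistent. We also bound its distance from an exactly minimax estimator by a multiple of the largest conditional mean spacing. For balanced designs, this shows that it attains the minimax Cramér–von Mises risk asymptotically, uniformly in the set size. In contrast, the usual competitors of the NPMLE can lose a factor of order $\sqrt n$ in that risk.

The proofs use no linearization. We condition on the ordering of the observations, as in rank likelihood methods [Doksum (1987)]. The likelihood equations then say that the error of the NPMLE is a random walk with mean-zero exponential steps, reweighted by functions that peak at zero. We show that this forces the error to be unimodal about zero in the generalized sense of Olshen and Savage (1970). Such a variable cannot have a bias that is large compared with its spread. The reduction of the minimax problem to invariant estimators follows the idea of Yu and Chow (1991) and is given in the Appendix.

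## 2. Main results.

Let $X_{(1)}<\dots<X_{(n)}$ be the ordered observations, with $X_{(0)}=-\infty$ and $X_{(n+1)}=\infty$. We call $[X_{(j)},X_{(j+1)})$ the $j$th *gap*, $0\le j\le n$. Put $U_i=F_0(X_{(i)})$, so that $U_0=0$ and $U_{n+1}=1$. The *spacings* are $W_j=U_j-U_{j-1}$, $1\le j\le n+1$, and $\Delta_n=\max_jW_j$.

The *pattern* $R$ consists of the pairs $(r_\nu,k_\nu)$ and the relative order of $X_1,\dots,X_n$. If $X_{(i)}$ has rank $r$ in a set of size $k$, put $a_i=r-1$, $b_i=k-r$ and $g_i(u)=u^{a_i}(1-u)^{b_i}$ for $0\le u\le1$. The probabilities with which the design chooses its pairs depend only on $R$. Hence the joint law of $R$ and $U=(U_1,\dots,U_n)$ is free of $F_0$, and given $R$ the density of $U$ is proportional to

$$\prod_{i=1}^n g_i(u_i),\qquad 0<u_1<\dots<u_n<1. \tag{1}$$

The NPMLE maximizes $\prod_i g_i(F(X_{(i)}))\,\{F(X_{(i)})-F(X_{(i)}-)\}$ over distribution functions $F$. It equals $\hat u_j$ on the $j$th gap, where $\hat u_0=0$ and $(\hat u_1,\dots,\hat u_n)$ is the unique maximizer of the strictly concave function

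$$\sum_{i=1}^n\{\log g_i(u_i)+\log(u_i-u_{i-1})\},\qquad 0=u_0<u_1<\dots<u_n\le1. \tag{2}$$

The likelihood does not say where to the right of $X_{(n)}$ the remaining mass $1-\hat u_n$ lies. We put it at $+\infty$.

An *estimator* is any jointly measurable function $G(x)\in[0,1]$ of $x$ and the data. It is a *step estimator* if on the $j$th gap it equals a number $c_j$ that depends only on $R$. The NPMLE is a step estimator. A *weight* $\omega$ is a function of the same form, with values $\omega_j\in[0,1]$. We write $\|\cdot\|$ for the supremum norm. Below, $\inf_G$ is over all estimators and $\sup_F$ is over all continuous distribution functions.

**THEOREM 2.1** (Minimaxity up to a constant). *For every design, every $n$, every continuous $F_0$, every weight $\omega$ and every convex nondecreasing $L:[0,\infty)\to[0,\infty)$, the following hold:*

(i) $\displaystyle E\int\omega^2(\widehat F_n-F_0)^2\,dF_0\ \le\ 25\,\inf_G\sup_F E_F\int\omega^2(G-F)^2\,dF$;

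(ii) $\displaystyle E\int L\big(\tfrac18\,\omega|\widehat F_n-F_0|\big)\,dF_0\ \le\ \inf_G\sup_F E_F\int L\big(\omega|G-F|\big)\,dF$;

(iii) $\displaystyle E\,L\big(\tfrac18\|\omega(\widehat F_n-F_0)\|\big)\ \le\ \inf_G\sup_F E_F\,L\big(\|\omega(G-F)\|\big)$.

REMARK 2.1. With $\omega\equiv1$, part (i) concerns Cramér–von Mises loss, and part (iii) with $L(x)=x$ concerns Kolmogorov–Smirnov loss. Other weights make the statement local. For example, $\omega$ may be the indicator of the first gap, or of the gaps on which $\widehat F_n$ lies in a given interval. The competing estimator $G$ may be tailored to $\omega$ and $L$.

REMARK 2.2. We do not claim that the constants are sharp, but 25 cannot be replaced by a number below 4. Take $n=1$ and $r_1=k_1\to\infty$. The Cramér–von Mises risk of $\widehat F_1(x)=1_{\{x\ge X_1\}}$ tends to $1/3$, while $G\equiv1/2$ has risk $1/12$.

For the next theorem the design is continued indefinitely.

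**THEOREM 2.2** (Strong consistency). *For every design and every continuous $F_0$, the following hold:*

(i) *The events $\{\|\widehat F_n-F_0\|\to0\}$ and $\{\Delta_n\to0\}$ coincide almost surely.*

(ii) *If $P(\Delta_n\to0)<1$, no sequence of estimators satisfies $\|G_n-F\|\to0$ in probability for every continuous $F$.*

(iii) *For a fixed design, $P(\Delta_n\to0)=1$ if and only if $\sum_\nu P\{F_0(X_\nu)\in I\}=\infty$ for every nonempty open interval $I\subset(0,1)$. For any design, it suffices that $\sum_\nu\delta^{k_\nu}=\infty$ almost surely for every $\delta>0$.*

In particular, if the set sizes are bounded or $k_\nu=o(\log\nu)$, the NPMLE is strongly consistent however the ranks are chosen.

Let $\varrho_n=\inf_G\sup_FE_F\int(G-F)^2\,dF$ be the minimax Cramér–von Mises risk of the design. Put

$$\mu_j=E(W_j\mid R),\qquad M_n=\max_j\mu_j\le E(\Delta_n\mid R),$$

and let $F_n^*$ be the step estimator with values

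$$c_j^*=\frac{E\{W_{j+1}(U_j+U_{j+1})\mid R\}}{2\mu_{j+1}},\qquad 0\le j\le n .$$

**THEOREM 2.3** (Distance from the minimax estimator). *For every design, every $n$ and every continuous $F_0$, the estimator $F_n^*$ has Cramér–von Mises risk $\varrho_n$. For every pattern,*

$$\|\widehat F_n-F_n^*\|\le 9M_n .$$

*Consequently,*

$$E\int(\widehat F_n-F_0)^2\,dF_0\ \le\ \varrho_n+81\,EM_n^2\ \le\ \varrho_n+81\,E\Delta_n^2 .$$

**COROLLARY 2.1** (Uniform efficiency). *There is a universal constant $C$ such that, for every balanced design with $n=mk\ge2$,*

$$E\int(\widehat F_n-F_0)^2\,dF_0\ \le\ \Big(1+\frac{C\sqrt k\,\log^2n}{n}\Big)\varrho_n .$$

REMARK 2.3. Since $k\le n$, the factor in the corollary tends to one uniformly over balanced designs, including those with $m=1$. The order $EM_n^2$ in Theorem 2.3 cannot be improved in general. For simple random samples, $M_n=1/(n+1)$ and the excess risk is $1/\{3n(n+2)\}$. For designs that leave large gaps, Theorem 2.1 can be the stronger statement.

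For a fixed design, call $G$ *pointwise* if $G(x)$ is a function of the indicators $1_{\{X_\nu\le x\}}$, $\nu\le n$, alone. The empirical distribution function is pointwise. So are the stratified estimator of Stokes and Sager (1988) and the moment and likelihood estimators of Dümbgen and Zamanzade (2020). No such estimator has the property in Theorem 2.1.

**PROPOSITION 2.1.** *There is a constant $c>0$ such that, for every $n$, there is a fixed design under which every pointwise estimator has Cramér–von Mises risk at least $c\sqrt n\,\varrho_n$.*

## 3. Proofs.

In the lemmas of this section the pattern is fixed, and $E$, $\operatorname{Var}$ and $\operatorname{Cov}$ refer to the density (1). The exponents $a_i$ and $b_i$ are then arbitrary nonnegative integers. We use the fact that marginals of log-concave functions are log-concave [Prékopa (1973)].

Let $\varphi_i(u)=g_i'(u)/g_i(u)=a_i/u-b_i/(1-u)$, a term with zero coefficient being omitted. Put $\hat u_{n+1}=1$ and $\hat w_j=\hat u_j-\hat u_{j-1}$. Let $\lambda_j=1/\hat w_j$ for $j\le n$, and let $\lambda_{n+1}=\lambda_n+\varphi_n(\hat u_n)$. If $b_n\ge1$, then $\hat u_n<1$, and differentiation of (2) gives $\lambda_{n+1}=0$. If $b_n=0$, then $\hat u_n=1$, $\hat w_{n+1}=0$ and $\lambda_{n+1}>0$. Together with the other likelihood equations, this gives

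$$
\begin{gathered}
g_i(\hat u_i)>0,\qquad \lambda_{i+1}-\lambda_i=\varphi_i(\hat u_i)\qquad(1\le i\le n),\\
\lambda_j\ge0,\qquad\lambda_j\hat w_j\le1\quad(1\le j\le n+1),\qquad \lambda_j\hat w_j=1\quad(2\le j\le n).
\end{gathered}\tag{3}
$$

Our lemmas use only the relations (3). These are preserved by the reflection $u\mapsto1-u$, $i\mapsto n+1-i$.

Let $Y_i=U_i-\hat u_i$ be the error, with $Y_0=Y_{n+1}=0$. Set $g_i=0$ outside $[0,1]$ and define

$$H_i(y)=g_i(\hat u_i+y)\,e^{-\varphi_i(\hat u_i)y},\qquad K_j(z)=e^{-\lambda_jz}\,1_{\{z>-\hat w_j\}}.$$

By (3) and summation by parts, $\sum_i\varphi_i(\hat u_i)y_i=-\sum_j\lambda_j(y_j-y_{j-1})$. So the density of $(Y_1,\dots,Y_n)$ is proportional to

$$\prod_{i=1}^nH_i(y_i)\prod_{j=1}^{n+1}K_j(y_j-y_{j-1}). \tag{4}$$

Each $H_i$ is log-concave and is largest at zero. For $2\le j\le n$, the function $K_j$ is proportional to the density of an exponential variable with mean $\hat w_j$, shifted to have mean zero.

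Let $\mathscr S_\gamma$ be the class of measurable $h:\mathbb R\to[0,\infty)$ such that

$$h(\theta y)\ge\theta^\gamma h(y)\qquad\text{for all }y\in\mathbb R\text{ and }0<\theta<1 .$$

The indices $\gamma$ add when functions are multiplied. We have $H_i\in\mathscr S_0$. Also $K_j\in\mathscr S_1$, because for $z>-\hat w_j$,

$$K_j(\theta z)/K_j(z)=e^{(1-\theta)\lambda_jz}\ge e^{\theta-1}\ge\theta .$$

The next lemma is the reason that the constants do not grow with $n$.

**LEMMA 3.1.** *If $h\in\mathscr S_1$ is bounded and $\kappa$ is a log-concave probability density with mean zero, then the convolution $h*\kappa$ belongs to $\mathscr S_1$.*

PROOF. By symmetry it suffices to consider $0<y<y'$. Write $z_+=\max(z,0)$. For $z<z'$, both

$$h(z)z'_+-h(z')z_+\qquad\text{and}\qquad\kappa(y-z)\kappa(y'-z')-\kappa(y-z')\kappa(y'-z)$$

are nonnegative, the first because $h\in\mathscr S_1$ and the second by log-concavity. Multiply them and integrate over $z<z'$, as in the composition formula of Karlin (1968). This gives

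$$(h*\kappa)(y)\,\Psi(y')\ge(h*\kappa)(y')\,\Psi(y),\qquad\text{where }\Psi(y)=\int z_+\,\kappa(y-z)\,dz .$$

Let $\xi$ have density $\kappa$. Since $E\xi=0$,

$$\Psi(y)=E(y-\xi)_+=y+E(\xi-y)_+ .$$

Thus $\Psi(y)/y$ is positive and nonincreasing for $y>0$. It follows that $(h*\kappa)(y)/y\ge(h*\kappa)(y')/y'$. □

Following Olshen and Savage (1970), call a random variable $Y$ *$\alpha$-unimodal* if it has a density in $\mathscr S_{\alpha-1}$. Then $\operatorname{sign}(Y)|Y|^\alpha$ has a density that is unimodal about zero. By Khinchin's theorem, such a variable is distributed as the product of a uniform variable on $(0,1)$ and an independent factor. Hence $Y$ is distributed as $SZ$, where $S$ has density $\alpha s^{\alpha-1}$ on $(0,1)$ and $Z$ is independent of $S$. Direct calculation gives

$$ES=\frac{\alpha}{\alpha+1},\qquad \frac{\operatorname{Var}S}{ES^2}=\frac1{(\alpha+1)^2},\qquad\min_bE|S-b|=(1-2^{-1/\alpha})\,ES .$$

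Conditioning on $Z$, we obtain, for bounded $Y$ and every real $d$,

$$EY^2\le(\alpha+1)^2\operatorname{Var}Y,\qquad E|Y-d|\ge(1-2^{-1/\alpha})\,E|Y| . \tag{5}$$

For $\alpha=4$ we have $\min_bE|S-b|>1/8$. So Jensen's inequality given $Z$ shows that, for convex nondecreasing $L$,

$$E\,L(|Y-d|)\ge E\,L(|Z|/8)\ge E\,L(|Y|/8). \tag{6}$$

Let $T$ be uniform on $(0,1)$ and independent of the data. Let $J$ be the number of $U_1,\dots,U_n$ that do not exceed $T$.

**LEMMA 3.2.** *For every pattern, the following hold:*

(i) *$U_i-\hat u_i$ is 3-unimodal for $1\le i\le n$;*

(ii) *$W_j-\hat w_j$ is 5-unimodal for $1\le j\le n+1$;*

(iii) *given $J=j$, the variable $T-\hat u_j$ is 4-unimodal for $0\le j\le n$.*

PROOF. Put $f_1=K_1H_1$ and $B_n(y)=K_{n+1}(-y)$. For $2\le i\le n$, define

$$f_i=H_i\cdot(f_{i-1}*K_i),\qquad B_{i-1}(y)=\int K_i(y'-y)H_i(y')B_i(y')\,dy' .$$

By Lemma 3.1 and induction, every $f_i$ and every $B_i$ belongs to $\mathscr S_1$.

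(i) By (4), the density of $Y_i$ is proportional to $f_iB_i\in\mathscr S_2$.

(ii) We have $W_j-\hat w_j=Y_j-Y_{j-1}$. For $j=1$ and $j=n+1$ the assertion follows from (i). Otherwise, the density of $(Y_{j-1},Y_j)$ is

$$p(y,y')\propto f_{j-1}(y)K_j(y'-y)H_j(y')B_j(y'),$$

so $p(\theta y,\theta y')\ge\theta^3p(y,y')$. Therefore

$$\int p(y,y+\theta z)\,dy=\theta\int p(\theta y,\theta y+\theta z)\,dy\ge\theta^4\int p(y,y+z)\,dy .$$

(iii) For $j=0$, the conditional density of $T$ is proportional to $P(U_1>t)$ on $(0,1)$, which is nonincreasing. Let $j\ge1$. The event $U_j<\hat u_j+z<U_{j+1}$ means that $Y_j<z$ and $Y_{j+1}-z>-\hat w_{j+1}$. On this event,

$$K_{j+1}(Y_{j+1}-Y_j)=e^{-\lambda_{j+1}(z-Y_j)}K_{j+1}(Y_{j+1}-z).$$

So by (4) the conditional density of $T-\hat u_j$ is proportional to $D(z)B_j(z)$, where

$$D(z)=\int_0^\infty f_j(z-s)\,e^{-\lambda_{j+1}s}\,ds .$$

Since $\lambda_{j+1}\ge0$,

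$$D(\theta z)=\theta\int_0^\infty f_j(\theta(z-s))\,e^{-\lambda_{j+1}\theta s}\,ds\ge\theta^2D(z).$$

Hence $DB_j\in\mathscr S_3$. □

PROOF OF THEOREM 2.1. By Lemma A.1, it suffices to compare $\widehat F_n$ with a step estimator $G$. We do this conditionally on $R$. The conditional risk of $G$ under the integrated loss is

$$\sum_{j=0}^nP(J=j)\,E\{L(\omega_j|T-c_j|)\mid J=j\}.$$

Parts (i) and (ii) follow term by term from Lemma 3.2(iii), using (5) and (6), respectively.

For (iii), put $N=\|\omega(G-F_0)\|$, so that $N\ge\omega_j|U_j-c_j|$ for $0\le j\le n$. By Lemma 3.2(i) and (5), and since $1-2^{-1/3}>1/5$,

$$|c_j-\hat u_j|\le E|U_j-c_j|+E|U_j-\hat u_j|\le6E|U_j-c_j| .$$

This is trivially true for $j=0$ as well. Hence $\|\omega(\widehat F_n-F_0)\|\le N+6EN$. By convexity,

$$E\,L\big(\tfrac17\|\omega(\widehat F_n-F_0)\|\big)\le\tfrac17EL(N)+\tfrac67L(EN)\le EL(N).\qquad\square$$

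For the other two theorems we need some properties of the spacings. Part (ii) of the next lemma is of the type studied by Efron (1965). Put $m_i=EU_i$.

**LEMMA 3.3.** *For every pattern, the following hold:*

(i) *$P(W_j>x)\ge e^{-x/\mu_j}$ for $0\le x\le\mu_j$, and $\operatorname{Var}W_j\le\mu_j^2$;*

(ii) *for $1\le i\le n$, the function $E(W_j\mid U_i=u)$ is nondecreasing in $u$ if $j\le i$ and nonincreasing if $j>i$;*

(iii) *$\operatorname{Var}U_i\le m_i\max_{j\le i}\mu_j$, and $-\operatorname{Var}W_j\le\operatorname{Cov}(W_j,U_i)\le0$ for $i<j$.*

PROOF. (i) The density of $W_j$ is log-concave, and hence so is its survival function $Q$. Jensen's inequality gives $\log Q(\mu_j)\ge E\log Q(W_j)=-1$. The first assertion follows from concavity and $\log Q(0)=0$. Integrating $Q(x+y)\le Q(x)Q(y)$ over $x,y>0$ gives $EW_j^2\le2\mu_j^2$.

(ii) Let $p_i(u)$ be the integral of $\prod_{l\le i}g_l(u_l)$ over $0<u_1<\dots<u_{i-1}<u_i=u$. It is log-concave. Given $U_{i+1}=u$, the density of $U_i$ is proportional to $p_i(v)$ on $0<v<u$, and that of $W_{i+1}$ is proportional to $p_i(u-w)$ on $0<w<u$. Both families have monotone likelihood ratio in $u$, so both variables are stochastically increasing in $u$. Since $U$ is a Markov chain and $W_1=U_1$, induction on $i$ proves the case $j\le i$. Reflection gives the other case.

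(iii) If $l\le i<j$, then $W_l$ and $W_j$ are conditionally independent given $U_i$. By (ii) and Chebyshev's association inequality, $\operatorname{Cov}(W_l,W_j)\le0$. Thus $\operatorname{Var}U_i\le\sum_{j\le i}\mu_j^2\le m_i\max_{j\le i}\mu_j$. The spacings sum to one, so $\sum_{l\ne j}\operatorname{Cov}(W_l,W_j)=-\operatorname{Var}W_j$. The terms are all nonpositive, which gives the second assertion. □

PROOF OF THEOREM 2.2. (i) Since $\widehat F_n$ is constant on gaps, $\|\widehat F_n-F_0\|\ge\Delta_n/2$. This proves one inclusion.

For the other, let $\mathscr R_n$ be the $\sigma$-field generated by the pattern of the first $n$ observations. These $\sigma$-fields increase; let $\mathscr R_\infty$ be their limit. Fix $\nu$. Put $V_\nu=F_0(X_\nu)$ and $v_n=\operatorname{Var}(V_\nu\mid\mathscr R_n)$. By martingale convergence, almost surely,

$$E(V_\nu\mid\mathscr R_n)\to E(V_\nu\mid\mathscr R_\infty),\qquad v_n\to v=\operatorname{Var}(V_\nu\mid\mathscr R_\infty).$$

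For $n\ge\nu$, the position of $X_\nu$ in the ordered sample is determined by the pattern. So Lemma 3.3(iii) gives $v_n\le M_n$. Lemma 3.3(i), applied to a spacing with mean $M_n$, gives $P(\Delta_n\le\varepsilon M_n)\le\varepsilon$ for $0<\varepsilon<1$. Hence, for $\eta>0$, Fatou's lemma yields

$$P(\Delta_n\to0,\ v>\eta)\le\liminf_nP(\Delta_n\le\varepsilon\eta,\ M_n>\eta)\le\varepsilon .$$

Thus, almost surely on $\{\Delta_n\to0\}$, we have $v=0$ and therefore $V_\nu=E(V_\nu\mid\mathscr R_\infty)$.

By Lemma 3.2(i) and (5),

$$\{\widehat F_n(X_\nu)-E(V_\nu\mid\mathscr R_n)\}^2\le15v_n .$$

It follows that, almost surely on $\{\Delta_n\to0\}$, $\widehat F_n(X_\nu)\to F_0(X_\nu)$ for every $\nu$. By monotonicity,

$$\|\widehat F_n-F_0\|\le\max_{\nu\le n_0}|\widehat F_n(X_\nu)-F_0(X_\nu)|+\Delta_{n_0}.$$

Let $n\to\infty$ and then $n_0\to\infty$.

(ii) Some open interval $I\subset(0,1)$ with rational endpoints contains no $V_\nu$ with positive probability. Take two continuous, strictly increasing distribution functions on $[0,1]$ that equal the identity outside $I$ and differ inside it. Generate both samples from the same design pairs and the same $V_\nu$. With positive probability the two infinite samples are identical, so no estimator is consistent for both distributions.

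(iii) We have $\Delta_n\to0$ exactly when every open interval with rational endpoints in $(0,1)$ contains some $V_\nu$. For a fixed design the $V_\nu$ are independent. If all the series diverge, the Borel–Cantelli lemma applies. If one converges, we may shrink $I$ so that each term is less than one, and then $\prod_\nu P(V_\nu\notin I)>0$. For a general design, the conditional probability that $V_\nu\in I$, given the past and $(r_\nu,k_\nu)$, is at least $|I|^{k_\nu}$. The last assertion follows from Lévy's conditional Borel–Cantelli lemma. □

The proof of Theorem 2.3 is a maximum principle for $m_i-\hat u_i$. We first show that, where this difference is large, a weighted mean of the score $\varphi_i$ is at most its value at the NPMLE.

**LEMMA 3.4.** *If $1\le i\le n$ and $m_i-\hat u_i\ge2M_n$, then $E\{W_j\varphi_i(U_i)\}\le\mu_j\varphi_i(\hat u_i)$ for every $j>i$.*

PROOF. Let $\widetilde E$ denote expectation after reweighting (1) by $W_j$. By Lemma 3.3(i) and (iii),

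$$\widetilde EU_i=m_i+\operatorname{Cov}(W_j,U_i)/\mu_j\ge m_i-\mu_j\ge\hat u_i+M_n . \tag{7}$$

Jensen's inequality gives $\widetilde E(1-U_i)^{-1}\ge(1-\hat u_i)^{-1}$. It remains to show that $\widetilde EU_i^{-1}\le\hat u_i^{-1}$ when $a_i\ge1$.

Let $E'$ and $\operatorname{Var}'$ refer to (1) reweighted by $W_j/U_i$. This law is a marginal of another density of the form (1), obtained by lowering $a_i$ by one and inserting a point with $a=b=0$ between $U_{j-1}$ and $U_j$. The first $i$ spacings of the enlarged model are still $W_1,\dots,W_i$.

For $l\le i$, the function $E(W_l\mid U_i)$ is nondecreasing and $E(W_j\mid U_i)/U_i$ is nonincreasing. By conditional independence and Chebyshev's inequality, $E'W_l\le\mu_l\le M_n$. Lemma 3.3(iii), applied to the enlarged model, now gives

$$\widetilde EU_i=\frac{E'U_i^2}{E'U_i}=E'U_i+\frac{\operatorname{Var}'U_i}{E'U_i}\le E'U_i+M_n .$$

By (7), $E'U_i\ge\hat u_i$. Since $\widetilde EU_i^{-1}=1/E'U_i$, the lemma follows. □

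**LEMMA 3.5.** *For every pattern, $|m_i-\hat u_i|\le8M_n$ for all $i$.*

PROOF. By Lemma 3.2(ii), $W_j-\hat w_j$ is distributed as $SZ$ with $ES=5/6$. Since $W_j>0$ and $S$ takes values arbitrarily close to one, $Z\ge-\hat w_j$ almost surely. Hence $\mu_j\ge\hat w_j/6$, and so

$$\max_j\hat w_j\le6M_n . \tag{8}$$

Put $x_i=m_i-\hat u_i$. Then $x_0=x_{n+1}=0$ and $x_j-x_{j-1}=\mu_j-\hat w_j$. By reflection it suffices to show that $x_i\le8M_n$. Let $s,\dots,t$ be a maximal run of consecutive indices with $x_i>2M_n$. Since $x_1\le\mu_1$, we have $s\ge2$. Since $x_s>x_{s-1}$, we have $\mu_s>\hat w_s$.

The density of $(U_s,\dots,U_n)$ is proportional to $A(u_s)\prod_{i\ge s}g_i(u_i)$, where $A(u)=\int_0^up_{s-1}$ and $p_{s-1}$ is as in the proof of Lemma 3.3. The function $A$ is log-concave, so $\zeta=A'/A$ is nonincreasing. Moreover, $E\zeta(U_s)$ is the density of $W_s$ at $0+$. By Lemma 3.3(i) and (3),

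$$E\zeta(U_s)\le1/\mu_s<1/\hat w_s=\lambda_s . \tag{9}$$

For $j>s$, put $\pi_j=\operatorname{Cov}(W_j,\zeta(U_s))$. We claim that

$$\pi_j\ge0,\qquad\sum_{j>s}\pi_j=-\operatorname{Cov}(U_s,\zeta(U_s))\le1 . \tag{10}$$

The first inequality follows from Lemma 3.3(ii), and the identity from $\sum_{j>s}W_j=1-U_s$. For the last inequality, write the density of $U_s$ as $p=AB$ with $B$ log-concave. Integration by parts gives

$$\operatorname{Cov}\big(U_s,(p'/p)(U_s)\big)=(1-m_s)p(1)+m_sp(0)-1\ge-1 .$$

Since $p'/p=\zeta+B'/B$ and $B'/B$ is nonincreasing, (10) follows.

Now let $s<j\le t+1$. Multiply the density of $(U_s,\dots,U_n)$ by $W_j$, differentiate in the direction that increases $u_s,\dots,u_{j-1}$ at unit speed, and integrate. This direction is tangent to every face of the simplex except $\{u_s=0\}$ and $\{W_j=0\}$, and the product vanishes on both of these. The derivative of $W_j$ is $-1$. Therefore

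$$1=E\{W_j\zeta(U_s)\}+\sum_{i=s}^{j-1}E\{W_j\varphi_i(U_i)\}.$$

By (9), Lemma 3.4 and (3), the right-hand side is at most

$$\pi_j+\mu_j\lambda_s+\mu_j(\lambda_j-\lambda_s)=\pi_j+\mu_j\lambda_j .$$

Multiplying by $\hat w_j$ and using $\lambda_j\hat w_j\le1$, we get $\hat w_j-\mu_j\le\hat w_j\pi_j$. Hence, for $s\le i\le t$, (8) and (10) give

$$x_i=x_{t+1}+\sum_{j=i+1}^{t+1}(\hat w_j-\mu_j)\le2M_n+6M_n .\qquad\square$$

PROOF OF THEOREM 2.3. The Cramér–von Mises risk of a step estimator is $E(T-c_J)^2$, and $c_j^*=E(T\mid R,J=j)$. So $F_n^*$ is the best step estimator, and by Lemma A.1 its risk is $\varrho_n$. Given $R$,

$$c_j^*-\frac{m_j+m_{j+1}}2=\frac{2\operatorname{Cov}(W_{j+1},U_j)+\operatorname{Var}W_{j+1}}{2\mu_{j+1}}.$$

By Lemma 3.3, this is at most $\mu_{j+1}/2$ in absolute value. Thus $m_j\le c_j^*\le m_{j+1}$, and Lemma 3.5 gives $|\hat u_j-c_j^*|\le9M_n$. Finally,

$$E(T-\hat u_J)^2=E(T-c_J^*)^2+E(c_J^*-\hat u_J)^2\le\varrho_n+81EM_n^2,$$

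and $EM_n^2\le E\Delta_n^2$ by Jensen's inequality. □

PROOF OF COROLLARY 2.1. Here expectations are unconditional, and $c$ and $C$ denote positive universal constants. In a balanced design, the densities $\beta_\nu$ of the independent variables $V_\nu=F_0(X_\nu)$ sum to $n$. An interval of length $1/q$ is therefore empty with probability at most $e^{-n/q}$. So $P(\Delta_n>2/q)\le qe^{-n/q}$ for every positive integer $q$. Taking $q=\lceil n/(4\log n)\rceil$ gives $E\Delta_n^2\le Cn^{-2}\log^2n$. By Theorem 2.3, it remains to show that $\varrho_n\ge c/(n\sqrt k)$.

Divide $[1/4,3/4]$ into $\lceil\sqrt k\rceil$ intervals of equal length $h$, and let $I$ be one of them. Take a fixed nonzero smooth function supported in $[0,1]$, and let $\psi$ be its image under the affine change of variable from $[0,1]$ to $I$. Put

$$\Lambda=\sum_{i=1}^n\{\psi'(U_i)+\varphi_i(U_i)\psi(U_i)\}=\sum_{\nu=1}^n\frac{(\psi\beta_\nu)'}{\beta_\nu}(V_\nu).$$

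The terms of the last sum are independent and centered. Integration by parts shows that their variances are $\int\{\psi'^2-\psi^2(\log\beta_\nu)''\}\beta_\nu$. Since $-(\log\beta_\nu)''\le16k$ on $I$, we get $E\Lambda^2\le Cn/h$.

Given $R$ and $J$, the vector $(U,T)$ ranges over a simplex. The vector field that moves each coordinate $u$ with velocity $\psi(u)$ is tangent to all its faces. Apply the divergence theorem to this field multiplied by $(T-c_J^*)\psi(T)$ and by the density. Averaging over $R$ and $J$ gives

$$\int\psi^2=-E\big[(T-c_J^*)\,\psi(T)\{2\psi'(T)+\Lambda\}\big].$$

Since $T$ and $\Lambda$ are independent, the Cauchy–Schwarz inequality yields

$$ch^2\le(h^{-1}+n)\,E\{(T-c_J^*)^21_{\{T\in I\}}\}.$$

Now $h^{-1}\le4\sqrt k\le4n$. Summing over the intervals gives $\varrho_n\ge ch/n\ge c/(4n\sqrt k)$, after a change in $c$. □

PROOF OF PROPOSITION 2.1. We may assume that $n\ge64$. All estimators considered here have risks free of $F_0$, so we take $F_0$ uniform. Let $q=\lfloor\sqrt n\rfloor$. Use $N=n-q+1\ge n/2$ sets of size one, and $q-1$ sets of size $qK$ with ranks $K,2K,\dots,(q-1)K$. Call the latter observations landmarks. As $K\to\infty$, they converge in probability to $1/q,\dots,(q-1)/q$.

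The ordered landmarks divide the line into strata numbered $0,\dots,q-1$. On stratum $j$, estimate $F_0$ by $(j+G_j)/q$. Here $G_j$ is the empirical distribution function of the $N_j$ observations from sets of size one that fall in the stratum, and $G_j=0$ if $N_j=0$. The empirical distribution function of $N_j\ge1$ observations has risk $1/(6N_j)$, and the zero function has risk $1/3$. In the limit, $N_j$ is binomial$(N,1/q)$, so

$$\limsup_{K\to\infty}\varrho_n\le\sum_{j=0}^{q-1}q^{-3}E\frac1{3(N_j+1)}\le\frac1{3q(N+1)} .$$

For the lower bound, let $\delta=1/(4\sqrt n)$. Let $\mathscr T$ be the set of $t\in[1/4,1/2]$ for which $[t,t+\delta]$ contains no multiple of $1/q$. Its length is at least $1/4-\delta(q/4+2)\ge1/8$. Let $d_K(t)$ be the total variation distance between the laws of the indicator vectors at $t$ and at $t+\delta$. For $t\in\mathscr T$, the landmark indicators at these two points agree with probability tending to one. Pinsker's inequality for the other $N$ indicators then gives

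$$\limsup_{K\to\infty}d_K(t)\le(8N\delta^2/3)^{1/2}<1/2 .$$

For any pointwise estimator, the mean squared errors at $t$ and $t+\delta$ add up to at least $\delta^2\{1-d_K(t)\}/2$. Its risk is therefore at least $(\delta^2/4)\int_{\mathscr T}(1-d_K)$. By Fatou's lemma, this exceeds $\delta^2/100$ for all large $K$. Comparing the two bounds proves the proposition. □

## APPENDIX

**LEMMA A.1.** *Let $\omega$ and $L$ be as in Theorem 2.1. For each of the losses $\int L(\omega|G-F|)\,dF$ and $L(\|\omega(G-F)\|)$, the risk of a step estimator is the same for all continuous $F$, and the smallest such risk equals the minimax risk over all estimators.*

PROOF. Let $J(t)$ be the number of $U_1,\dots,U_n$ that do not exceed $t$. For a function $e$ on $(0,1)$, let $\mathscr L(e)$ denote

$$\int_0^1L(\omega_{J(t)}|e(t)|)\,dt\qquad\text{or}\qquad L\big(\operatorname*{ess\,sup}_t\,\omega_{J(t)}|e(t)|\big),$$

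according to the loss. The loss of $G$ is at least $\mathscr L(e)$ with $e(t)=G(F^{-1}(t))-t$. For a step estimator there is equality, and $e(t)=c_{J(t)}-t$. Its loss is thus a function of $(R,U)$, which proves the first assertion. For each value $\tau$ of the pattern, let $\rho(\tau)$ be the minimum of the conditional risk over $(c_0,\dots,c_n)\in[0,1]^{n+1}$. We must show that every estimator $G$ has maximum risk at least $E\rho(R)$.

Fix $\varepsilon\in(0,1)$ and a finite set $\mathscr P$ of patterns. For a positive integer $h$, call $[h,h+1)$ a cell. Given integers $h_0<\dots<h_n$, a pattern $\tau\in\mathscr P$ and $0\le j\le n$, let $\gamma_{\tau,j}(h_0,\dots,h_n)$ be the mean of $G(x)$ when the pattern is $\tau$, the point $x$ is uniform on the cell of $h_j$, and the ordered observations are uniform on the other $n$ cells, all independently.

Color the set $\{h_0,\dots,h_n\}$ by the integer parts of the numbers $\gamma_{\tau,j}/\varepsilon$. There are finitely many colors. By the theorem of Ramsey (1930), there is an infinite set $\mathscr H$ of integers whose $(n+1)$-element subsets all have the same color. So there are constants $c_{\tau,j}\in[0,1]$ such that

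$$|\gamma_{\tau,j}(h_0,\dots,h_n)-c_{\tau,j}|\le\varepsilon\qquad\text{whenever }h_0,\dots,h_n\in\mathscr H. \tag{11}$$

Let $F_Q$ be uniform on the union of the first $Q$ cells of $\mathscr H$. Its inverse maps the intervals $I_q=((q-1)/Q,q/Q)$ affinely onto these cells. Fix $\tau\in\mathscr P$. Replace the conditional density of $U$ by its average on each cube $I_{q_1}\times\dots\times I_{q_n}$ with $q_1<\dots<q_n$, and by zero elsewhere. As $Q\to\infty$, the new function converges to the old one in $L_1$. The loss is bounded by $L(1)$, so the conditional risk at $F_Q$ changes by $o(1)$.

Consider one such cube, and an interval $I_q$ that contains no $U_i$. On $I_q$, the function $J(t)$ has a constant value $j$, the same for all $U$ in the cube. By (11), the average of $G(F_Q^{-1}(t))-t$ over $U$ in the cube and $t\in I_q$ is within $\varepsilon+1/Q$ of $c_{\tau,j}-t'$, for every $t'\in I_q$. By Jensen's inequality, the average loss over the cube is at least the average of $\mathscr L(e_Q)$, where

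$$e_Q(t)=\big(|c_{\tau,J(t)}-t|-\varepsilon-1/Q\big)_+$$

on the intervals that contain no $U_i$, and $e_Q=0$ on the others.

For each $U$ in the open simplex, $\mathscr L(e_Q)$ converges to $\mathscr L\big((|c_{\tau,J(t)}-t|-\varepsilon)_+\big)$. This limit is within $\eta(\varepsilon)$ of the loss of the step estimator with values $c_{\tau,j}$, where $\eta$ is the modulus of continuity of $L$ on $[0,1]$. By bounded convergence, the lower limit of the risk of $G$ at $F_Q$ is at least

$$\sum_{\tau\in\mathscr P}P(R=\tau)\,\rho(\tau)-\eta(\varepsilon).$$

Let $\varepsilon\to0$, and let $\mathscr P$ increase to the countable set of all patterns. □
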